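# A Sharp Product Law for Power Injection Attacks on Radial Distribution Networks with Asynchronous Inverters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent planning method rests on the fact that a power injection attack can at most double its direct effect on the attacked node's voltage, provided that the inverters are uninterrupted linear integrators. We determine what replaces this factor of two when inverters may pause or vary their speed. In the linearized model of a feeder with $n$ inverters, the amplification is at most $1+n\sqrt H$, where $H$ is the product over all nodes of path reactance divided by last-line reactance. For integral inverters without capacity limits, this bound is attained up to a factor $e^{o(n)}$ on all bounded-degree feeders with comparable line impedances. On a uniform line, the worst case is thus $\sqrt{n!}\,e^{o(n)}$. For droop inverters we prove the size-independent bound $e^{1+g/2}$, where $g$ is the slope-weighted sum of path reactances, and show that the coefficient $1/2$ cannot be lowered in general. This gives a sufficient security condition, valid for every update schedule, that fits into a mixed-integer linear planning problem.

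**Index Terms.** Asynchronous control, distribution network planning, power injection attack, products of projections.

## I. Introduction

A distribution network is planned long before the settings of its inverters are known. A security criterion for planning should therefore depend on the network and as little as possible on the inverters. Sasahara, Yamada, Imura, and Sandberg [1] obtained such a criterion for a single compromised node and a uniform resistance-to-reactance ratio. For all integral gains, the worst voltage deviation at that node is twice the deviation that the attack would cause without control. Security then reduces to a bound on path reactances, and planning to a mixed-integer linear program (MILP).

That analysis assumes that all inverters integrate linearly and without interruption. Actual devices take turns, miss updates, and reach ramp limits. An adversary may also suspend them by denial of service. If each inverter still moves only in the direction that reduces its own error, these effects cannot by themselves move the network from equilibrium. We ask what they do in combination with a bounded power injection.

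Let $x_i$ be the reactance of the line into node $i$, and $s_i$ the reactance of its path from the substation. Our contributions, all for the linearized power flow model, are as follows.

1. **Upper bounds for every schedule (Theorem 1).** The amplification is at most $1+n\sqrt H$, where $H=\prod_i s_i/x_i$. With droop slopes at most $1/\lambda_i$, it is at most $e^{1+g/2}$, where $g=\sum_i s_i/\lambda_i$. Both bounds allow several attackers, arbitrary resistances, deadbands, and ramp and capacity limits.
2. **A sharp law for each feeder (Theorem 2).** For integral inverters without capacity limits and comparable line impedances, the worst amplification is $\sqrt H\exp(O(\sum_i d_i^{-1/9}))$, where $d_i$ is the depth of node $i$. One compromised node suffices, at any location.
3. **The optimal exponent for droop (Theorem 3).** No bound of order $e^{cg}$ with $c<1/2$ holds for all feeders.
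4. **Attacks that do not control the schedule (Propositions 1–3).** A fixed polling order on a uniform line gives amplification $n+1$. Poisson clocks attain the lower bounds almost surely over an infinite horizon. Suitable asymmetric ramp limits give exponential growth in depth with no interruptions at all.

### Related Work

An oscillating attack on local voltage control was described in [2]. Worst-case signals were characterized for line grids in [3] and for radial grids in [1]. The recent work [4] computes ellipsoidal safety certificates for attacked droop controllers that run continuously with given time constants. Studies of asynchronous voltage control, such as [5], [6], establish convergence. Our results show that a convergent scheme can nevertheless have factorial disturbance gain. The classical maximum-norm contraction argument [7] gives amplification $1/(1-g)$ when $g<1$, whereas our droop bound holds for all $g$.

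Inverter updates are projections onto affine hyperplanes. Orbits of finitely many such projections are known to be bounded [8], [9], and [10], [11] give extensions and estimates under regularity assumptions. The Gram determinant, which here equals $1/H$, appears in Meany's convergence rate for cyclic projections [12]. Our contribution is the sharp growth law on networks and its size-independent counterpart for droop.

Several ideas are borrowed. The energy function is that of [13]. That a long chain of nearby projections is almost an isometry is the Zeno effect, also used in [14]. Our sweeps are weighted forms of $I-C$ and its adjoint, with $C$ the Cesàro operator [15]. The doubling and Fibonacci recursions have analogues in switched-capacitor converters [16].

### Organization

Sec. II gives the model. Sec. III proves the upper bounds and their sharpness. Sec. IV treats attackers who cannot influence the schedule. Sec. V derives the planning constraints, Sec. VI evaluates the formulas, and Sec. VII concludes.

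## II. Modeling and Problem Description

### A. Distribution network and attack model

Feeders leaving a substation do not interact, so we consider one. It is a tree with substation $0$ and consumer nodes $\mathcal N=\{1,\dots,n\}$, and node $1$ is the only neighbor of the substation. Node $i$ has parent $\pi(i)$, and edge $i$ joins the two. Let $\mathcal P_i$ be the set of consumer nodes on the path from $0$ to $i$, including $i$, and let $d_i=|\mathcal P_i|$.

From now on $x_i>0$ denotes twice the reactance of edge $i$. Define

$$X_{ij}=\sum_{k\in\mathcal P_i\cap\mathcal P_j}x_k,\qquad s_i=X_{ii},\qquad H=\prod_{i\in\mathcal N}\frac{s_i}{x_i}.$$

The matrix $X$ is positive definite with $\det X=\prod_i x_i$. The matrix $R$ is defined likewise from the resistances.

Let $y$ and $q$ be the deviations of the squared voltages and of the inverter reactive powers from the pre-attack equilibrium. The linearized DistFlow model [17] reads

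$$y=Xq+w,\qquad w=Ra^p+Xa^q.$$

The attack satisfies $a^p_j(t)^2+a^q_j(t)^2\le C_j^2$, with at least one $C_j>0$. Hence

$$|w_i|\le\bar w_i:=\sum_j C_j\sqrt{R_{ij}^2+X_{ij}^2},$$

and any one $w_i$ can be given any value in this range. Note that $\bar w_i\ge\bar w_1>0$. Put

$$\omega=\max_i\frac{\bar w_i}{\sqrt{s_i}},\qquad y_*=\omega\max_i\sqrt{s_i}.$$

In the setting of [1], only node $j$ is compromised and the resistance-to-reactance ratio is uniform. Then $\bar w_i=C_0X_{ij}$ and $\omega=C_0\sqrt{s_j}$, where $C_0$ is $C_j$ times the impedance-to-reactance ratio. If $j$ has the largest path reactance, then $y_*=C_0s_j$ is the largest deviation without control, and the worst case found in [1] is $2y_*$.

### B. Inverter model

Each inverter has a function $\psi_i:\mathbb R\to\mathbb R$ and a number $\lambda_i\ge0$ such that $\psi_i(0)=0$ and $\psi_i(\xi)-\lambda_i\xi$ is nondecreasing. A locally absolutely continuous trajectory with $q(0)=0$ is *corrective* if

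$$\dot q_i\,\bigl(y_i+\psi_i(q_i)\bigr)\le0\quad\text{for all }i\text{ and almost all }t.\tag{1}$$

*Integral inverters* have $\psi_i=0$. The law $\dot q_i=-K_iy_i$ of [1] satisfies (1), also after adding pauses, deadbands, ramp limits, or capacity limits.

*Droop inverters* have $\lambda_i>0$. The linear law $\dot q_i=-K_i(y_i+\lambda_iq_i)$ has droop slope $1/\lambda_i$ and $\psi_i(\xi)=\lambda_i\xi$. A deadband in the droop curve corresponds to a jump of $\psi_i$.

Condition (1) does not cover delayed measurements.

### C. Worst-case deviation problem

Our problem is to determine

$$\Gamma=\sup\{|y_k(t)|:\ k\in\mathcal N,\ t\ge0,\ \text{admissible attack},\ q\text{ corrective}\}.$$

We call $\Gamma/y_*$ the *amplification*. Throughout, $A=X+\operatorname{diag}(\lambda_i)$, $A_S$ is the principal submatrix on $S\subseteq\mathcal N$, and $S+i=S\cup\{i\}$. The canonical basis vectors are $e_i$, and $e_0=0$.

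## III. Characterization of the Maximally Disruptive Attack

### A. Upper bounds

For $i\notin S$, let $\delta_{i,S}=\det A_{S+i}/\det A_S$. This Schur complement is the minimum of $v^\top Av$ over vectors supported on $S+i$ with $v_i=1$.

**Lemma 1.** *Suppose that numbers $\rho_S\ge0$ satisfy $\rho_\emptyset=0$ and, for all $S$ and $i\notin S$,*

$$\delta_{i,S}(\rho_{S+i}^2-\rho_S^2)\ge\Bigl(\sqrt{A_{ii}-\delta_{i,S}}\,\rho_S+\bar w_i\Bigr)^2.\tag{2}$$

*Then every corrective trajectory satisfies $q^\top Xq\le\rho_{\mathcal N}^2$.*

*Proof:* Multiplying all $\rho_S$ by a factor slightly above one, we may assume that (2) is strict. Define

$$E(q)=q^\top Xq+2\sum_i\int_0^{q_i}\psi_i(\xi)\,d\xi.$$

The function $E(q)-q^\top Aq$ is convex and nonnegative. Let $E_S(q)$ be the minimum of $E$ over the coordinates in $S$, with the others held at those of $q$, and let $q^S$ be the minimizer. We show that the locally Lipschitz function

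$$V(q)=\max_{S\subseteq\mathcal N}\{E_S(q)+\rho_S^2\}$$

does not increase along the trajectory.

For a maximizing $S$, put $\gamma_i=(Xq^S)_i+\psi_i(q_i)$ for $i\notin S$. Freezing the minimizing coordinates gives an upper bound on $E_S$ that is exact at the current time. Thus, almost everywhere,

$$\dot V=\frac{d}{dt}E_S(q)=2\sum_{i\notin S}\gamma_i\dot q_i.$$

Strong convexity at $q^S$ gives, for every $v$,

$$E(q^S+v)\ge E_S(q)+2\sum_{i\notin S}\gamma_iv_i+v^\top Av.\tag{3}$$

First take $v=q-q^S$. Comparing $S$ with $\emptyset$ in the maximum gives $v^\top Av\le E(q)-E_S(q)\le\rho_S^2$. Since $v$ is supported on $S$, the Cauchy–Schwarz inequality yields

$$|(X(q-q^S))_i|\le\sqrt{A_{ii}-\delta_{i,S}}\,\rho_S\qquad(i\notin S).$$

Next minimize (3) over $v$ supported on $S+i$. This gives $E_{S+i}\ge E_S-\gamma_i^2/\delta_{i,S}$. Comparing $S$ with $S+i$ in the maximum, we obtain $\gamma_i^2\ge\delta_{i,S}(\rho_{S+i}^2-\rho_S^2)$.

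By the strict form of (2), the quantity

$$y_i+\psi_i(q_i)=\gamma_i+(X(q-q^S))_i+w_i$$

is therefore nonzero and has the sign of $\gamma_i$. Now (1) implies $\dot V\le0$. Since (2) makes $\rho_S$ increasing in $S$, we conclude that $q^\top Xq\le V(q)\le V(0)=\rho_{\mathcal N}^2$. □

For $g\ge0$, let $F(g)\ge1$ solve $\ln F+1/F=1+g/2$. Then $F$ is increasing, $F(0)=1$, and $F(g)\le e^{1+g/2}$.

**Theorem 1.** *Every corrective trajectory satisfies*

$$|y_k(t)|\le(1+n\sqrt H)\,\omega\sqrt{s_k}.\tag{4}$$

*If all $\lambda_i>0$, then also*

$$|y_k(t)|\le F(g)\,\omega\sqrt{s_k},\qquad g=\sum_i\frac{s_i}{\lambda_i}.\tag{5}$$

*Proof:* Lemma 1 gives $|y_k|\le\sqrt{s_k}(\omega+\rho_{\mathcal N})$, so it remains to choose $\rho$.

For (4) we may take all $\lambda_i=0$. Put $H_S=\prod_{i\in S}s_i/\det X_S$, which is at least one by Hadamard's inequality, and $\rho_S=\omega|S|\sqrt{H_S}$. Then

$$\delta_{i,S}\rho_{S+i}^2=s_i\bigl(\rho_S+\omega\sqrt{H_S}\bigr)^2\ge(\sqrt{s_i}\rho_S+\bar w_i)^2,$$

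which implies (2).

For (5), note that $\delta_{i,S}\ge\lambda_i$. Hence (2) follows from

$$\rho_{S+i}^2-\rho_S^2\ge\frac{s_i}{\lambda_i}(\rho_S+\omega)^2.$$

This holds for $\rho_S=\omega\bigl(F(\sum_{i\in S}s_i/\lambda_i)-1\bigr)$, because the derivative of $(F-1)^2$ is the increasing function $F^2$. □

### B. Charging an edge

In the rest of this section, $\psi_i(\xi)=\lambda_i\xi$ and there are no capacity limits. We use the inner product $\langle q,q'\rangle=q^\top Aq'$ and write $u_i(q)=\langle q,e_i\rangle$.

Suppose that only inverter $i$ runs, with its linear law and any positive gain, while $w_i=-v$ is constant. The state converges to the image of the *reset*

$$q\mapsto q+\frac{v-u_i(q)}{A_{ii}}e_i,\qquad |v|\le\bar w_i.$$

Let $\Pi_S$ be the orthogonal projection onto $\{q:u_i(q)=0,\ i\in S\}$. The reset with $v=0$ is $\Pi_i$. We use two sets.

- $\mathcal W_S$ is the closed convex hull of the finite products of $\Pi_i$, $i\in S$, including the identity. It consists of contractions and is closed under products and adjoints. It contains $\Pi_{S'}$ for all $S'\subseteq S$, because cyclic projections converge to the projection onto the intersection [18].
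- $\mathcal R_S$ is the closed convex hull of the states reached from $0$ by resets in $S$. It is symmetric, and it is compact by Theorem 1. It is invariant under these resets and under $\mathcal W_S$.

Taking the closed convex hull does not change the supremum of a linear functional. Therefore

$$\Gamma\ge\Gamma_0:=\max_{k}\max_{q\in\mathcal R_{\mathcal N}}\bigl(|(Xq)_k|+\bar w_k\bigr).$$

All lower bounds in this section are bounds on $\Gamma_0$. They need only the linear inverter laws, with arbitrary gains, and the ability to pause them.

**Lemma 2.** *Let $k\notin S$, $r,r'\in\mathcal R_S$, and $c=\Pi_Se_k/\|\Pi_Se_k\|^2$. Then $\alpha c+r'\in\mathcal R_{S+k}$ whenever $|\alpha|\le|u_k(r)|+\bar w_k$.*

*Proof:* We have $u_k(c)=1$ and $u_i(c)=0$ on $S$. Resets in $S$ thus commute with translation by $c$, and $\alpha c\in\mathcal R_{S+k}$ implies $\alpha c+\mathcal R_S\subseteq\mathcal R_{S+k}$.

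By symmetry assume $u_k(r)\le0$. Starting from $\alpha c$, add $r$, reset node $k$ to $\bar w_k$, and apply $\Pi_S$. The result is $\alpha'c$ with

$$\alpha'=\alpha+\frac{\|\Pi_Se_k\|^2}{A_{kk}}\bigl(|u_k(r)|+\bar w_k-\alpha\bigr).$$

The fraction lies in $(0,1]$, so iteration from $\alpha=0$ converges to $|u_k(r)|+\bar w_k$. Symmetry and convexity complete the proof. □

For integral inverters on a path $1,\dots,d$ from the substation, let $M_k$ be the maximum of $u_k$ on $\mathcal R_{\{1,\dots,k\}}$. Lemma 2 gives $M_k\ge2M_{k-1}+\bar w_k$. Hence, for all reactances,

$$\Gamma_0\ge\bar w_d+\sum_{k=1}^d2^{d-k}\bar w_k\ge2^d\bar w_1.\tag{6}$$

The doubling found in [1] can thus be repeated at every node. To reach $\sqrt H$, the attacker must also spread the energy stored on one edge over the whole path before charging the next edge.

### C. Moving stored energy with vanishing loss

Consider integral inverters on a path $1,\dots,D$ from the substation whose reactances lie within a factor $\beta$ of each other. By rescaling, assume $1\le x_l\le\beta$. Implied constants depend only on $\beta$, and $D$ is large.

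Describe a state supported on the path by its *flows* $f_l=\sum_{k\ge l}q_k$. Then

$$\|q\|^2=\sum_lx_lf_l^2,\qquad u_i=\sum_{l\le i}x_lf_l.$$

All means below are weighted by $x_l$. For $i<k$, the projection $\Pi_{\{i,k\}}$ subtracts the mean flow separately on edges $1,\dots,i$ and on edges $i+1,\dots,k$.

Put $L=D-1$, $b=\lceil D^{3/4}\rceil$, and $t_i=s_L-s_i$. The orthonormal vectors

$$\phi=\frac{e_D-e_L}{\sqrt{x_D}},\qquad p=\frac{e_L}{\sqrt{s_L}}$$

represent a flow on the last edge and a uniform flow on the other edges. Let $\mathcal Z$ be the space of states on the path with $f_1=\dots=f_b=0$ and $u_L=0$. For $b<m\le L-b$, define

$$h_m=\frac{\Pi_{\{b,L\}}e_m}{t_m},\qquad B_m=\bigl(\Pi_{\{b,L\}}\cdots\Pi_{\{m,L\}}\bigr)\bigl(\Pi_{\{m,D\}}\cdots\Pi_{\{b,D\}}\bigr).$$

Thus $B_m$ sweeps outward while node $D$ regulates, and back while node $L$ regulates. The flows of $h_m$ are $1/t_b$ on edges $b+1,\dots,m$, are $1/t_b-1/t_m$ on edges $m+1,\dots,L$, and vanish elsewhere. Both $h_m$ and $\phi$ lie in $\mathcal Z$.

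**Lemma 3.** *For every unit vector $z\in\mathcal Z$,*

$$\bigl\|B_mz-z-\sqrt{x_D}\bigl(\langle h_m,z\rangle\phi-\langle\phi,z\rangle h_m\bigr)\bigr\|=O(D^{-5/8}).$$

*Proof:* Let $f$ be the flows of $z$. Let $\mu_i$ be their mean on edges $i+1,\dots,D$, and $\nu_i$ their mean on edges $i+1,\dots,L$. For $b\le i\le m$ we have $s_i,t_i\ge b$, and so $|\mu_i|,|\nu_i|\le b^{-1/2}$. Moreover,

$$\nu_i=-\frac{u_i(z)}{t_i},\qquad \mu_i-\nu_i=\frac{x_D(f_D-\nu_i)}{t_i+x_D},\qquad \nu_i-\nu_{i-1}=\frac{x_i(\nu_{i-1}-f_i)}{t_i}.\tag{7}$$

After outward step $i$, each edge $l>i$ carries $f_l-\mu_i$. The inward sweep does not affect edge $D$, whose final flow is therefore

$$f_D-\mu_m=f_D+\langle h_m,z\rangle+O(1/b).\tag{8}$$

Now fix $b<i\le m$. After outward step $i-1$, edges $1,\dots,i-1$ have mean zero and edge $i$ carries $f_i-\mu_{i-1}$. Every later step up to inward step $i$ shifts edges $1,\dots,i$ by a common constant, and the last of these steps makes their mean zero. At that moment edge $i$ carries $(1-x_i/s_i)(f_i-\mu_{i-1})$. Write this value as $f_i-\nu_i+\sigma_i$. By (7),

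$$\sigma_i=-\frac{x_Df_D}{t_i}+O\bigl(|f_i|/b+b^{-3/2}\bigr).\tag{9}$$

Let $\chi_i$ be the unit flow on edge $i$ with its mean on edges $i,\dots,L$ subtracted there. By downward induction on $i$, the flows on edges $i+1,\dots,L$ after inward step $i$ are those of $z+\sum_{k=i+1}^m\sigma_k\chi_k$, minus $\nu_i$. We have $\nu_b=0$. The flows on edges $1,\dots,b$ stay equal to each other and end at zero. The total change on edges $1,\dots,L$ is thus $\sum_{i=b+1}^m\sigma_i\chi_i$.

Telescoping $x_i/(t_it_{i-1})=1/t_i-1/t_{i-1}$ gives $\sum_{i=b+1}^m\chi_i/t_i=h_m$. The main terms in (9) therefore contribute

$$-x_Df_Dh_m=-\sqrt{x_D}\langle\phi,z\rangle h_m.$$

The $\chi_i$ are mutually orthogonal and $\|\chi_i\|^2\le x_i$. The error terms thus have total squared norm $O(b^{-2}+Db^{-3})=O(D^{-5/4})$. Together with (8), this proves the claim. □

**Lemma 4.** *For every rotation $Q$ of the plane spanned by $\phi$ and $p$, there is $W\in\mathcal W_{\{1,\dots,D\}}$ such that $\|Wz-Qz\|=O(D^{-1/9})\|z\|$ on that plane.*

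*Proof:* Put $\varepsilon_D=D^{-1/8}\ln D$ and $U=\Pi_L\cdots\Pi_1$. When $U$ is applied to $e_L$, step $k$ finds $u_k=x_k$. Hence

$$Ue_L=e_L-\sum_{k\le L}\frac{x_k}{s_k}e_k=-\sum_{k<L}\frac{x_k}{s_k}\Pi_Le_k,\qquad \|Ue_L\|^2=s_L-\sum_{k\le L}\frac{x_k^2}{s_k}.$$

Since $U$ is a contraction,

$$\|U^*Up-p\|^2\le1-\|Up\|^2=O(D^{-1}\ln D).\tag{10}$$

Also $U\phi=U^*\phi=\phi$.

We have $\|\Pi_Le_k\|^2=s_kt_k/s_L$, which is $O(b)$ if $k\le b$ or $k>L-b$. For the remaining $k$,

$$\Pi_Le_k=t_kh_k+(t_k/t_b)\Pi_Le_b,$$

and the last term has norm $O(\sqrt b)$. With sums over $b<m\le L-b$, define

$$Z=\sum_m\frac{x_mt_m}{s_m},\qquad h=\sum_m\frac{x_mt_m}{s_m}h_m,\qquad B=\frac1Z\sum_m\frac{x_mt_m}{s_m}B_m.$$

Since $\sum_kx_k/s_k=O(\ln D)$, we obtain $\|h+Ue_L\|=O(\sqrt b\ln D)$. Thus $\|h\|$ has order $\sqrt D$, and $\hat h=-h/\|h\|$ satisfies

$$\|\hat h-Up\|=O(\varepsilon_D).\tag{11}$$

The order of $Z$ lies between $D$ and $D\ln D$. The order of $\theta=\sqrt{x_D}\|h\|/Z$ therefore lies between $D^{-1/2}/\ln D$ and $D^{-1/2}$.

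By Lemma 3, $B$ acts on the plane spanned by $\phi$ and $\hat h$ as the rotation by $\theta$, with error $O(D^{-5/8}+\theta^2)=O(D^{-5/8})$. Because $B$ is a contraction, these errors at most add under iteration. For $N\theta\le2\pi$, the power $B^N$ acts as the rotation by $N\theta$ with error $O(\varepsilon_D)$.

Choose $N\theta$ within $\theta$ of the angle of $Q$, and take $W=U^*B^NU$. By (10) and (11), its error is $O(\varepsilon_D)=O(D^{-1/9})$. □

### D. The product law

**Assumption 1.** *The reactances of any two lines of the feeder differ by a factor of at most $\beta$, and so do their impedance magnitudes.*

**Theorem 2.** *Consider integral inverters without capacity limits under Assumption 1. There is a constant $c_\beta$, depending only on $\beta$, such that for every feeder and every nonzero choice of attack budgets,*

$$\sqrt H\,e^{-c_\beta\Sigma}\le\frac{\Gamma_0}{y_*}\le\frac{\Gamma}{y_*}\le1+n\sqrt H\le\sqrt H\,e^{c_\beta\Sigma},\qquad \Sigma=\sum_id_i^{-1/9}.$$

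*For fixed $\beta$ and bounded degree, the amplification is therefore $\sqrt H\,e^{o(n)}$. On a uniform line it is $\sqrt{n!}\,e^{O(n^{8/9})}$.*

*Proof:* The upper bounds follow from (4) and $\Sigma\ge n^{8/9}$.

For the lower bound, number the nodes in depth-first preorder, so that $\pi(k+1)\in\mathcal P_k$. Put $S_k=\{1,\dots,k\}$ and $\phi_k=(e_k-e_{\pi(k)})/\sqrt{x_k}$. As $S_{k-1}$ contains no descendant of $k$, we have $\Pi_{S_{k-1}}e_k=\sqrt{x_k}\phi_k$.

Let $\alpha_k$ be the largest $\alpha$ with $\alpha\phi_k\in\mathcal R_{S_k}$. Then $\alpha_1=\bar w_1/\sqrt{x_1}$. For $k<n$, write $j=\pi(k+1)$ and

$$\tau_k=\frac{s_j}{s_k},\qquad \eta_k=\max_{W\in\mathcal W_{\mathcal P_k}}\frac{|u_j(W\phi_k)|}{\sqrt{s_j}}.$$

On $\mathcal R_{S_k}$ we have $u_{k+1}=u_j$. Lemma 2 therefore gives

$$\alpha_{k+1}\ge\alpha_k\eta_k\sqrt{s_j/x_{k+1}}.\tag{12}$$

We claim that

$$\eta_k\ge\tau_k^{3/2}\exp\bigl(-O(d_k^{-1/9})\bigr).\tag{13}$$

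For bounded $d_k$, take $W=I$ if $j=k$ and $W=\Pi_k$ otherwise. This gives $\eta_k\ge1/(\beta d_k)$, which suffices.

For large $d_k$, apply Lemma 4 to $\mathcal P_k$. Its vector $p$ is within $O(d_k^{-1/2})$ of $e_k/\sqrt{s_k}$. We obtain $z=W\phi_k$ with $\|z-e_k/\sqrt{s_k}\|\le\varepsilon$, where $\varepsilon=O(d_k^{-1/9})$ and $\varepsilon\le1/4$. If $\tau_k\ge1/4$, then

$$\eta_k\ge\sqrt{\tau_k}-\varepsilon\ge\sqrt{\tau_k}(1-2\varepsilon).$$

If $\tau_k<1/4$, use

$$u_j(z)-u_j(\Pi_kz)=\tau_ku_k(z)\ge\tfrac34\sqrt{\tau_ks_j}.$$

One of the two states then gives $\eta_k\ge\frac38\sqrt{\tau_k}\ge\tau_k^{3/2}$. This proves (13).

Since $s_k/s_{\pi(k)}\le1+2\beta/d_k$ for $k\ge2$, we have

$$\prod_{k\ge2}\frac{s_{\pi(k)}}{s_k}\ge e^{-2\beta\Sigma},\qquad \prod_{k<n}\tau_k=\frac{s_n}{s_1}\prod_{k\ge2}\frac{s_{\pi(k)}}{s_k}\ge e^{-2\beta\Sigma}.$$

Multiplying (12) over $k$ now yields

$$\Gamma_0\ge\alpha_n\sqrt{x_n}\ge\bar w_1\sqrt H\,e^{-O(\Sigma)}.$$

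Assumption 1 gives $y_*\le(\beta n)^{3/2}\bar w_1$, and this factor is absorbed in $e^{O(\Sigma)}$.

With bounded degree, only boundedly many nodes lie within any fixed depth, so $\Sigma=o(n)$. On a uniform line, $H=n!$ and $d_i=i$. □

*Remark:* A reset increases $\|q\|^2$ by at most $\omega^2$. The number of resets needed is thus at least of the order of the squared amplification. Like the criterion in [1], Theorem 2 concerns an infinite horizon.

### E. The optimal exponent for droop inverters

**Theorem 3.** *For every $\varepsilon>0$ there is a sequence of feeders with identical lines, bounded depth, one compromised node, and linear droop inverters without capacity limits, such that $g\to\infty$ and*

$$\Gamma_0\ge e^{(1/2-\varepsilon)g}\,y_*.$$

*Proof:* Choose a small $\gamma>0$ and $1<\kappa<\sqrt{1+\gamma}$ with $\ln\kappa>(1/2-\varepsilon)\gamma$. Let all $x_i=1$. Take a trunk $T=\{1,\dots,D\}$, attach $N$ further leaves to $L=D-1$, and compromise node $1$. The added leaves have $\lambda_i=\lambda:=L/\gamma-1$, and the trunk has $\lambda_i=\lambda_0$. We choose $D$ and then $\lambda_0$, both independently of $N$.

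*One leaf $k$, with $\lambda_0=0$.* The vectors $\phi$, $p$, and $\phi'=\sqrt{\gamma/L}\,(e_k-e_L)$ are orthonormal, and $\mathcal W_T$ fixes $\phi'$. Define $J$ on their span by $J\phi=p$, $Jp=-\phi$, and $J\phi'=0$.

Within this span, the plane $u_k=0$ is spanned by $\phi$ and $z_0=p-\sqrt\gamma\,\phi'$. On that plane $\Pi_kJ$ is a nonzero skew map, and

$$(\Pi_ke^{\tau J/M})^M\to e^{\tau\Pi_kJ}\qquad(M\to\infty).$$

For a suitable $\tau$, the limit sends $z_0$ to $\sqrt{1+\gamma}\,\phi$. This three-dimensional computation does not depend on $D$. Fix a large $M$, and then take $D$ large.

By Lemma 4, there are $W_1\in\mathcal W_T$ and $W_2\in\mathcal W_{T+k}$ that send $\phi$ arbitrarily close to $p$, and $z_0$ close to $\sqrt{1+\gamma}\,\phi$, respectively. The vector of Lemma 2 is $c=\sqrt{\gamma/L}\,\phi'$, and $p-u_k(p)c=z_0$. Consequently the state

$$q=W_2\bigl(r-u_k(r)c\bigr),\qquad r=W_1\phi,\tag{14}$$

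has $q_D=\langle q,\phi\rangle>\kappa$. We may take $W_1$ and $W_2$ to be finite convex combinations of finite products. We also take $D$ large enough that $\ln\kappa>(1/2-\varepsilon)D/\lambda$.

*Many leaves, with $\lambda_0>0$.* Let $S$ consist of $T$ and the leaves preceding $k$. In (14), keep the same combinations of products, now formed with the new inner product. Replace $\phi$ by $\phi_S=\Pi_{S\setminus\{D\}}e_D$, and take $c=\Pi_Se_k/\|\Pi_Se_k\|^2$.

The values $u_i(e_D-e_L)$ on $S\setminus\{D\}$, and the values $u_i(e_k-e_L)$ on $S$, vanish except for the value $-\lambda_0$ at $L$. Since $A\succeq\operatorname{diag}(\lambda_i)$, it follows that

$$\|\phi_S-(e_D-e_L)\|^2\le\lambda_0,\qquad \|\Pi_Se_k-(e_k-e_L)\|^2\le\lambda_0.$$

The coordinate $q_D$ in (14) is a fixed continuous function of $A_{T+k}$ and of finitely many functionals of $\phi_S$ and $\Pi_Se_k$. These are the $D$th coordinate and the values $u_i$, $i\in T+k$, and their norms are bounded independently of $S$. Hence one small $\lambda_0>0$ gives $q_D>\kappa$ for all $S$.

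If $\alpha\phi_S\in\mathcal R_S$, then Lemma 2 gives $\alpha q\in\mathcal R_{S+k}$. Applying $\Pi_{(S+k)\setminus\{D\}}$ shows that $\alpha q_D\phi_{S+k}\in\mathcal R_{S+k}$. Each leaf thus multiplies $\alpha$ by at least $\kappa$.

Lemma 2 also supplies a starting value $\alpha_0>0$ for $S=T$, independent of $N$. Since $(Xq)_D-(Xq)_L=q_D$ for every state, $\Gamma_0\ge\alpha_0\kappa^N/2$. Finally, $g=ND/\lambda+O(1)$ and $y_*$ is constant as $N\to\infty$, which proves the claim. □

## IV. Attacks without Control of the Schedule

Large amplification can also occur when the attacker only injects power. We continue to assume that there are no capacity limits.

### A. Fixed polling order

**Proposition 1.** *Consider a line of integral inverters with a uniform resistance-to-reactance ratio and only node $n$ compromised. Suppose that the inverters settle one at a time in the repeated order $1,\dots,n,n,\dots,1$. A square wave synchronized with this order produces, after $N$ rounds,*

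$$y_n=\bar w_n+\sum_{k=1}^n\Bigl(1-(1-x_k/s_k)^N\Bigr)(\bar w_{k-1}+\bar w_k),$$

*where $\bar w_0=0$. The limit is $2C_0\sum_ks_k$, which equals $(n+1)y_*$ on a uniform line.*

*Proof:* Apply $w=\bar w$ on outward sweeps and $w=-\bar w$ on inward sweeps. With $u_0=0$, the drop $\Delta_k=u_k-u_{k-1}$ changes only while nodes $k,\dots,n$ act. It then changes by $x_k/s_k$ times the change in $u_k$. Over this part of a round, $u_k$ moves from $\Delta_k-\bar w_{k-1}$ to $\bar w_k$. Hence

$$\Delta_k^+=\Delta_k+\frac{x_k}{s_k}(\bar w_{k-1}+\bar w_k-\Delta_k).$$

Solve this recursion, sum over $k$, and add $w_n=\bar w_n$ at the start of the next round. □

### B. Random clocks

**Proposition 2.** *Suppose that each inverter performs $q_i\leftarrow q_i-K_i(y_i+\lambda_iq_i)$ at the ticks of its own independent Poisson clock of positive rate, with $0<K_iA_{ii}\le1$. There is a deterministic attack signal for which $\sup_{t,k}|y_k(t)|\ge\Gamma_0$ almost surely.*

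*Proof:* Each update can be traced by a corrective trajectory, so all states lie in a bounded set by Theorem 1. Repeated updates of one node under a constant attack converge to a reset. Cyclic resets with $v=0$ converge to the origin. Both limits are uniform on bounded sets.

For each $\varepsilon>0$, there is thus one finite list of nodes and attack values that leads from every state in the bounded set to a deviation above $\Gamma_0-\varepsilon$. Play the attack values in consecutive unit time slots. With positive probability the clocks tick exactly as listed. Play the list for each $\varepsilon=1,1/2,1/3,\dots$ infinitely often, on disjoint intervals, and apply the Borel–Cantelli lemma. □

### C. Ramp limits

Now let all inverters run continuously, with $\dot q_i$ equal to $-K_iy_i$ clipped to $[-\varrho_i^-,\varrho_i^+]$. Let $\mathrm{Fib}_1=\mathrm{Fib}_2=1,\ \mathrm{Fib}_3=2,\dots$ be the Fibonacci numbers.

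**Proposition 3.** *For every feeder with a node of depth $d$, all gains $K_i>0$, and every $\varepsilon>0$, there are positive ramp limits and an attack that produce a deviation of at least $(2\,\mathrm{Fib}_{d+1}-\varepsilon)\bar w_1$.*

*Proof:* Normalize $\bar w_1=1$ and label the path $1,\dots,d$. Trajectories on a finite horizon depend continuously on the limits, so zero limits may afterwards be replaced by small positive ones.

Suppose that nodes $1,\dots,k$ have positive limits and all others are frozen. Let $Y^\pm=1+\sup(\pm u_k)$, with the supremum over states reachable from rest. For $k=1$ both values equal $2$.

Give node $k+1$ the limits $\varrho^-_{k+1}=0$ and $\varrho^+_{k+1}=\varrho$. The vector $(q_1,\dots,q_{k-1},q_k+q_{k+1})$ obeys the $k$-node dynamics with an additive input of size at most $\varrho$. Moreover, $u_{k+1}=u_k+\Delta$, where $\Delta=x_{k+1}q_{k+1}$ never decreases.

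Fix $\delta>0$ and define an episode in three steps. First drive $u_k$ below $1-Y^-+\delta$. Then hold $w_{k+1}=-1$ for a fixed time, short enough that this inequality persists. Finally rest with zero attack.

Without attack, $q^\top Xq$ is a strict Lyapunov function of the $k$-node system. We can therefore choose a small ball about its origin, then the resting time, and then $\varrho$, so that every episode starting in the ball works as described and ends in the ball.

During the hold, $y_{k+1}<-\delta$ as long as $\Delta\le Y^--2\delta$. Finitely many episodes thus give $\Delta\ge Y^--2\delta$. If the ball and $\varrho$ are small enough, a final attack raises $u_k$ above $Y^+-1-\delta$. For small $\varrho$, the first episode also takes $u_{k+1}$ below $1-Y^-+2\delta$.

Up to an arbitrarily small loss, $(Y^+,Y^-)$ has become at least $(Y^++Y^-,Y^-)$. Alternating the direction at successive nodes gives $(2,2),(4,2),(4,6),(10,6),\dots$. Since $\bar w_d\ge1$, the claim follows. □

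The limits chosen in this proof are strongly asymmetric and differ widely between nodes.

## V. Reformulation to MILP

By (6) and Proposition 3, a bound on path reactances alone cannot certify integral inverters against all schedules or all ramp limits. With droop, (5) restores a tractable criterion.

Suppose that the total attack budget on a feeder is at most $C$, distributed over any nodes. Let $C_0$ be $C$ times the largest impedance-to-reactance ratio. Since $X_{ij}\le\sqrt{s_is_j}$, we have $y_*\le C_0\max_is_i$.

The MILP of [1] has binary variables, here written $\xi_e^i$, that indicate whether candidate edge $e$ lies on the path to node $i$. Thus $s_i=\sum_ex_e\xi_e^i$ is linear. Let $\mathcal E_0$ be the set of candidate edges leaving substations, and let $\bar y$ be the tolerated deviation from equilibrium. Fix $\bar g>0$, introduce continuous variables $g_{i,e}\ge0$, and replace the security constraint by

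$$\begin{aligned}
&F(\bar g)\,C_0\,s_i\le\bar y&&\text{for all }i,\\
&g_{i,e}\ge s_i/\lambda_i-\bar g\,(1-\xi_e^i)&&\text{for all }i,\ e\in\mathcal E_0,\\
&\textstyle\sum_ig_{i,e}\le\bar g&&\text{for all }e\in\mathcal E_0.
\end{aligned}$$

The last two constraints are feasible exactly when every feeder has $g\le\bar g$. By Theorem 1, every feasible plan then satisfies $|y_k(t)|\le\bar y$ at all nodes, for all admissible attacks and all corrective trajectories.

No new binary variables are needed. The condition is sufficient but need not be necessary for a given feeder. By Theorem 3, its exponential rate in $\bar g$ cannot be improved in general.

## VI. Numerical Example

Table I evaluates the formulas for a uniform line of integral inverters attacked at its end. The entries are calculated from the results above, not simulated.

**Table I. Amplification on a uniform line**

| Operation | Formula | $n=2$ | $n=5$ | $n=10$ |
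|---|---|---|---|---|
| Uninterrupted [1] | $2$ | 2 | 2 | 2 |
| Fixed polling, Proposition 1 | $n+1$ | 3 | 6 | 11 |
| Worst schedule, lower bound (6) | $(2^{n+1}-2)/n$ | 3 | 12.4 | 204.6 |
| Every schedule, upper bound (4) | $1+n\sqrt{n!}$ | 3.83 | 55.8 | $1.91\times10^4$ |

The polling attack is fast: it reaches more than 63% of its limit within $n$ rounds. With droop inverters, the guaranteed factors are $F(0.5)\approx2.23$, $F(1)\approx3.31$, and $F(2)\approx6.31$, for any number of nodes.

## VII. Conclusion

We have determined how strongly a radial feeder can amplify a bounded power injection when its inverters act asynchronously. For integral inverters and comparable lines, the constant factor two gives way to the product $\prod_i\sqrt{s_i/x_i}$, up to a subexponential factor on bounded-degree feeders. For droop inverters, a weighted sum of path reactances bounds the amplification with the optimal exponential rate, and planning remains an MILP.

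The lower bounds concern the linearized model without capacity limits, and the extreme values take a long time to reach. Sharp laws for a finite horizon, for prescribed capacities, and for the nonlinear power flow equations remain open.
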